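\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\BL}{\mathrm{BL}(\mathsf{X})}
\newcommand{\ov}{\overline}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Mean Square Error Bound for Multilevel Particle Filters for Piecewise Deterministic Markov Processes}}

\vspace{0.3cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper we revisit the multilevel particle filter of Jasra, Kamatani and Maama \cite{jkm} for partially observed piecewise deterministic Markov processes. Their main theorem bounds the mean square error for sufficiently large, unspecified, sample sizes, and it assumes a convergence property of the algorithm. We give a short and self-contained proof, by induction on time, which uses only first and second moments. The proof does not need the convergence assumption and gives the bound for every choice of sample sizes. It follows that a mean square error of $\mathcal{O}(\epsilon^2)$ is attained at an expected cost of $\mathcal{O}(\epsilon^{-2}\log(\epsilon)^2)$, as predicted in \cite{jkm}.
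\end{abstract}

\section{Introduction}

A piecewise deterministic Markov process (PDMP) follows an ordinary differential equation (ODE), except at random times when it jumps. If it is observed with noise at discrete times, its filter is usually approximated by particle methods; see e.g.~\cite{whiteley}. When the ODE has to be solved numerically, the cost can be reduced by multilevel Monte Carlo \cite{giles,hein}, which combines simulations at the step sizes $\Delta_l=2^{-l}$, $l\in\{1,\dots,L\}$.

Jasra, Kamatani and Maama \cite{jkm} constructed a multilevel particle filter (MLPF) for this problem. It joins the maximally coupled resampling of \cite{chopin,mlpf} to a change of measure from \cite{lemaire}, under which consecutive levels jump together. The coarse particles then carry weights that need not be bounded above or away from zero. The analysis in \cite{jkm} adapts that of \cite{mlpf} to these weights. It follows the sets of particles with common ancestry, splits a difference of ratios into six terms, and compares the algorithm with a limiting coupled measure as in \cite{clt}. Convergence to that measure is taken as a hypothesis, (A4), and the resulting theorem asserts only that suitable sample sizes exist.

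In this article we prove that theorem directly, without (A4) and for all sample sizes. There are three simplifications.
\begin{enumerate}
\item Each level is compared only with its own filter. The conditional means that arise depend on the resampling law through its marginals alone, so no limiting coupled measure is needed.
\item We never divide by the sum of the coarse weights in an estimate. One three-term identity replaces the six-term decomposition and controls both the variance and the bias of a level difference.
\item The ancestry of the particles is replaced by one number, the mean truncated distance within a pair, which satisfies a linear recursive inequality.
\end{enumerate}

Several ingredients are known. The plan of bounding the second moment and the mean of the error at each level is that of \cite[Theorem 4.2]{mlpf}, which concerns diffusions with bounded weights and also uses the truncated distance. The cross terms between levels are treated in \cite[Corollary D.1]{mlpf}. The $\mathbb{L}_2$ induction for a single particle filter is classical \cite{crisan} and was extended to unbounded weights in \cite{mbalawata}. Writing the bias of a ratio as the mean of a product of two errors is standard in importance sampling; see e.g.~\cite{agapiou}. An MLPF with unbounded weights, for continuous-time observations, is analyzed in \cite[Theorem 4.1]{jyh}, where the bound has additional terms. None of these results is used below.

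Section \ref{sec:method} recalls the model and the algorithm. Section \ref{sec:theory} states the theorem and deduces it from the lemmata of the appendix, where the assumptions are also listed.

\section{Model and Methodology}\label{sec:method}

The model and the algorithm are those of \cite[Section 2]{jkm}, in lighter notation.

\subsection{Process}

The state space is $\X=\U\times\mathbb{R}^d$, with $\U$ a countable subset of a Euclidean space, and $|\cdot|$ is the $\mathbb{L}_1$-norm. We write $\mathcal{B}_b(\X)$ for the bounded measurable real functions on $\X$ and $\BL$ for the bounded Lipschitz ones.

The process starts at a given $x_0\in\X$. Between jumps the state $x=(u,v)$ follows the flow $\Phi(x,t)$ of a vector field $f$. As in \cite[(D1)]{jkm}, $f$ is bounded, is Lipschitz in $v$ uniformly in $u$, and does not move $u$. Jumps occur at rate $\lambda(x)\leq\lambda^\star$. A jump from $x$ keeps $v$ and replaces $u$ by $u'$ with probability $Q(x,u')$.

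The process is simulated on $[n-1,n]$, $n\in\{1,\dots,T\}$, by thinning. One draws the points $t_1<\dots<t_N$ of a Poisson process of rate $\lambda^\star$ on this interval. If the state just before $t_j$ is $\zeta_j$, a mark $m_j\in\U\cup\{\dagger\}$ is drawn from $q(\zeta_j,\cdot)$, where
$$
q(x,\dagger)=1-\frac{\lambda(x)}{\lambda^\star},\qquad q(x,u')=\frac{\lambda(x)}{\lambda^\star}\,Q(x,u'),\quad u'\in\U.
$$
Nothing happens if $m_j=\dagger$. Otherwise there is a jump, which sets the discrete component to $m_j$.

\subsubsection{Discretization}

At level $l\in\mathbb{N}$ the flow is replaced by the Euler polygon $\Phi^l$ of step $\Delta_l=2^{-l}$, restarted at time $n-1$ and at each jump. The resulting transition kernel from time $n-1$ to time $n$ is $M_n^l$. The index $l=\infty$ refers to the exact process.

\subsubsection{Coupling Discretizations}\label{sec:coupling}

For $l\geq 2$, the \emph{coupled step} on $[n-1,n]$ from $(x,\ov{x})\in\X^2$ is as follows. The fine path is simulated at level $l$ from $x$. The coarse path starts from $\ov{x}$, follows $\Phi^{l-1}$, and reuses the times and marks of the fine path. Let $X_n,\ov{X}_n$ be the two end points, let $\ov{\zeta}_j$ be the coarse state just before $t_j$, and set
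$$
R_n=\prod_{j=1}^{N}\frac{q(\ov{\zeta}_j,m_j)}{q(\zeta_j,m_j)}.
$$
This is the weight of \cite{lemaire}, denoted $R^l_{n-1,n}$ in \cite{jkm}. Expectation for this step is written $\E^l_{x,\ov{x}}$.

\subsection{Filter and Multilevel Identity}

The data $y_1,\dots,y_T$ are fixed and $g_n(x)=g(x,y_n)$ is the likelihood at time $n$. For $l\in\mathbb{N}\cup\{\infty\}$ and $\varphi\in\mathcal{B}_b(\X)$, put $K_n^l\varphi=M_n^l(g_n\varphi)$. The filters are given by $\pi_0^l=\delta_{x_0}$ and
\begin{equation}\label{eq:filter}
\pi_n^l(\varphi)=\frac{\pi_{n-1}^l(K_n^l\varphi)}{\pi_{n-1}^l(K_n^l1)}.
\end{equation}
The target is $\pi_n=\pi_n^\infty$. The MLPF estimates each term of the identity $\pi_n^L=\pi_n^1+\sum_{l=2}^L(\pi_n^l-\pi_n^{l-1})$ separately.

\subsection{Particle Filter and Multilevel Particle Filter}

\begin{algorithm}[ht]
\begin{enumerate}
\item Initialize: Set $(A_0^i,\ov{A}_0^i)=(x_0,x_0)$ for $i\in\{1,\dots,S\}$, and $n=1$.
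\item Sampling: Independently for each $i$, run the coupled step from $(A_{n-1}^i,\ov{A}_{n-1}^i)$ to obtain $(X_n^i,\ov{X}_n^i,R_n^i)$. Set
$$
W_n^i=g_n(X_n^i),\quad \ov{W}_n^i=R_n^i\,g_n(\ov{X}_n^i),\quad
G_n^i=\frac{W_n^i}{\sum_jW_n^j},\quad \ov{G}_n^i=\frac{\ov{W}_n^i}{\sum_j\ov{W}_n^j}.
$$
\item Resampling: Independently for each $i$, draw indices $(I,\ov{I})$ with marginal laws $G_n$ and $\ov{G}_n$ and with $\mathbb{P}(I=\ov{I}=j)=\min\{G_n^j,\ov{G}_n^j\}$ for every $j$. Set $(A_n^i,\ov{A}_n^i)=(X_n^{I},\ov{X}_n^{\ov{I}})$. Then increase $n$ by one and return to step 2.
\end{enumerate}
\caption{Coupled Particle Filter at level $l\geq2$ with $S$ samples.}
\label{alg:cpf}
\end{algorithm}

Algorithm \ref{alg:cpf} produces the probability measures
$$
\pi_n^{S,l}=\sum_{i=1}^SG_n^i\,\delta_{X_n^i},\qquad
\ov{\pi}_n^{S,l-1}=\sum_{i=1}^S\ov{G}_n^i\,\delta_{\ov{X}_n^i},
$$
both taken to be $\delta_{x_0}$ when $n=0$. At level $l=1$ all barred quantities are deleted, which leaves the ordinary particle filter. The levels are run independently, level $l$ with $S_l$ samples, and the multilevel estimator is
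$$
\pi_n^{S_{1:L}}(\varphi)=\pi_n^{S_1,1}(\varphi)+\sum_{l=2}^L\left\{\pi_n^{S_l,l}(\varphi)-\ov{\pi}_n^{S_l,l-1}(\varphi)\right\}.
$$
We write $\E$ for expectation under the law of the algorithm and $\|\cdot\|$ for the associated $\mathbb{L}_2$-norm.

\section{Theoretical Considerations}\label{sec:theory}

The assumptions are in Appendix \ref{app:ass} and keep their labels from \cite{jkm}. Throughout, $C$ is a finite constant which may change at each occurrence. It may depend on the model, the data, the time and the test functions, but not on the levels, the sample sizes or the starting points of a coupled step.

\begin{theorem}\label{theo:main}
Assume (A1-3, A5). For each $(\varphi,p)\in\BL\times\{1,\dots,T\}$ there is a $C<+\infty$ such that, for every $L\in\mathbb{N}$ and every $(S_1,\dots,S_L)\in\mathbb{N}^L$,
$$
\E\left[\left(\pi_p^{S_{1:L}}(\varphi)-\pi_p(\varphi)\right)^2\right]\leq C\left(\sum_{l=1}^L\frac{\Delta_l}{S_l}+\Delta_L^2\right).
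$$
\end{theorem}

\begin{proof}
The error equals $\{\pi_p^L(\varphi)-\pi_p(\varphi)\}+D_1+\sum_{l=2}^LD_l$, where $D_1=\pi_p^{S_1,1}(\varphi)-\pi_p^1(\varphi)$ and
$$
D_l=\{\pi_p^{S_l,l}(\varphi)-\pi_p^l(\varphi)\}-\{\ov{\pi}_p^{S_l,l-1}(\varphi)-\pi_p^{l-1}(\varphi)\},\qquad l\geq2.
$$
Lemma \ref{lem:bias} gives $|\pi_p^L(\varphi)-\pi_p(\varphi)|\leq C\Delta_L$. Lemma \ref{lem:conv} gives $\E[D_l^2]\leq C\Delta_l/S_l$ for $l\geq1$ (recall $\Delta_1=1/2$) and $|\E[D_l]|\leq C\sqrt{\Delta_l}/S_l$ for $l\geq2$. As the levels are independent and $S_k\geq1$,
$$
\E\Big[\Big(\sum_{l=2}^LD_l\Big)^2\Big]
=\sum_{l=2}^L\E[D_l^2]+2\sum_{2\leq l<k\leq L}\E[D_l]\,\E[D_k]
\leq C\sum_{l=2}^L\Big(\frac{\Delta_l}{S_l}+\frac{\sqrt{\Delta_l}}{S_l}\sum_{k>l}\sqrt{\Delta_k}\Big).
$$
Since $\sum_{k>l}\sqrt{\Delta_k}=(1+\sqrt2)\sqrt{\Delta_l}$, the result follows.
\end{proof}

In \cite[Theorem 3.1]{jkm} one assumes (A1-5), is given $\epsilon>0$, and takes $L=\mathcal{O}(|\log(\epsilon)|)$ so that $\Delta_L=\mathcal{O}(\epsilon)$. The assertion is that, for some $S_2,\dots,S_L$ and any $S_1$, the mean square error is at most $C(\sum_{l=1}^L\Delta_l/S_l+\epsilon^2)$. This is contained in Theorem \ref{theo:main}.

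If only that existence statement is wanted, the proof is shorter still. Lemma \ref{lem:bias} and bound (i) of Lemma \ref{lem:conv} give, by the triangle inequality,
$$
\big\|\pi_p^{S_{1:L}}(\varphi)-\pi_p(\varphi)\big\|\leq C\Big(\Delta_L+\sum_{l=1}^LS_l^{-1/2}\Big),
$$
and it is enough to take $S_l\geq L^2\epsilon^{-2}$ for $l\geq2$. Lemma \ref{lem:rate} and bounds (ii)-(iii) of Lemma \ref{lem:conv} serve only to cover all sample sizes.

Covering all sample sizes is what yields the complexity. A level $l$ path over a unit interval needs at most $\Delta_l^{-1}+N+1$ Euler steps and $N$ marks, so its expected cost is $\mathcal{O}(\Delta_l^{-1})$. Resampling can be done at a cost linear in $S_l$. For $\epsilon\in(0,1/2)$ take $L=\lceil\log_2(1/\epsilon)\rceil$ and $S_l=\lceil\epsilon^{-2}\Delta_lL\rceil$, the allocation proposed in \cite{jkm}. By Theorem \ref{theo:main} the mean square error is $\mathcal{O}(\epsilon^2)$, and the expected cost up to time $p$ is at most
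$$
C\sum_{l=1}^LS_l\Delta_l^{-1}\leq C(\epsilon^{-2}L^2+2^{L+1})=\mathcal{O}(\epsilon^{-2}\log(\epsilon)^2).
$$
As in \cite{jkm}, the constants are not claimed to be uniform in $p$.

\appendix

\section{Proofs}

After the assumptions, Section \ref{app:rate} shows that the two members of a particle pair stay close. Section \ref{app:bias} treats the discretization error and Section \ref{app:conv} the Monte Carlo error.

\subsection{Assumptions}\label{app:ass}

\begin{itemize}
\item[(\textbf{A1})] For all $l\in\mathbb{N}$, $t\in[0,1]$ and $x,\ov{x}\in\X$:
$\ |\Phi(x,t)-\Phi^l(\ov{x},t)|\leq C(|x-\ov{x}|+\Delta_l)$.
\item[(\textbf{A2})] The functions $\lambda$, $\lambda^\star-\lambda$ and $Q$ are bounded away from zero. Each $g_n$ belongs to $\BL$ and is bounded away from zero.
\item[(\textbf{A3})] For each $\psi\in\BL$ and $n$ there is a $C$ such that, for all $l\geq2$ and $x,\ov{x}\in\X$:
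$$
\E^l_{x,\ov{x}}\left[|\psi(X_n)-R_n\psi(\ov{X}_n)|^2\right]\leq C\left(|x-\ov{x}|^2+\Delta_l^2\right).
$$
\item[(\textbf{A5})] For each $\psi\in\BL$ and $n$ there is a $C$ such that, for all $l\in\mathbb{N}$ and $x\in\X$:
$$
|M_n^l\psi(x)-M_n^\infty\psi(x)|\leq C\Delta_l.
$$
\end{itemize}

These are hypotheses of \cite[Theorem 3.1]{jkm}, where (A3) is required for every positive exponent and not only for the square. We have written (A1) with a constant independent of $t$, which is no restriction. Indeed, (A2) forces $\U$ to be finite, so $f$ is Lipschitz on all of $\X$. An Euler polygon $z$ satisfies $|\dot z(t)-f(z(t))|\leq C\Delta_l$ off its grid, and Gr\"onwall's inequality then gives (A1) as stated.

\subsection{Rate Proofs}\label{app:rate}

The first lemma is the change of measure of \cite{lemaire}, with a proof for completeness. We use that the Poisson variable $N$ satisfies $\E[r^N]=\exp\{\lambda^\star(r-1)\}<+\infty$ for every $r>0$.

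\begin{lem}\label{lem:com}
Assume (A2). For all $l\geq2$, $n\in\{1,\dots,T\}$, $x,\ov{x}\in\X$ and $\psi\in\mathcal{B}_b(\X)$:
$$
\E^l_{x,\ov{x}}[R_n\psi(\ov{X}_n)]=M_n^{l-1}\psi(\ov{x}),\qquad \E^l_{x,\ov{x}}[R_n^2]\leq C.
$$
\end{lem}

\begin{proof}
By (A2), $c\leq q\leq1$ for some $c>0$. Hence $0<R_n\leq c^{-N}$, which gives the moment bound. Given the Poisson times, both paths are functions of the marks, and a sequence of marks has probability $\prod_jq(\zeta_j,m_j)$. Multiplying by $R_n$ gives $\prod_jq(\ov{\zeta}_j,m_j)$, which is its probability for the level $l-1$ process started at $\ov{x}$. Summing over the marks and integrating over the times proves the identity.
\end{proof}

\begin{lem}\label{lem:rate}
Assume (A1-3). For each $(\psi,n)\in\BL\times\{1,\dots,T\}$ there is a $C<+\infty$ such that, for all $l\geq2$, $S\in\mathbb{N}$ and $i\leq S$:
$$
\E\left[|\psi(X_n^i)-R_n^i\psi(\ov{X}_n^i)|^2\right]\leq C\Delta_l.
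$$
\end{lem}

\begin{proof}
Let $\rho(x,\ov{x})=\min\{1,|x-\ov{x}|\}$ and $d_n=\E[\rho(A_n^i,\ov{A}_n^i)]$. This does not depend on $i$, and $d_0=0$.

\emph{Sampling.} We claim that, for $\kappa\in\{1,2\}$,
\begin{equation}\label{eq:step}
\E^l_{x,\ov{x}}\left[\rho(X_n,\ov{X}_n)+|\psi(X_n)-R_n\psi(\ov{X}_n)|^\kappa\right]\leq C\left(\rho(x,\ov{x})+\Delta_l\right).
\end{equation}
The left side is bounded by Lemma \ref{lem:com}, so we may suppose that $|x-\ov{x}|\leq1$. The second term is then covered by (A3), with Cauchy--Schwarz when $\kappa=1$. For the first term we repeat the argument of \cite[Lemma A.1]{jkm}. By (A1) at levels $l$ and $l-1$, there is a $C_0\geq1$ with
$$
|\Phi^l(z,t)-\Phi^{l-1}(\ov{z},t)|+\Delta_l\leq C_0(|z-\ov{z}|+\Delta_l),\qquad z,\ov{z}\in\X,\ t\in[0,1].
$$
A common jump makes the discrete components equal and so does not increase the distance. There are at most $N+1$ stretches without jumps. Hence $|X_n-\ov{X}_n|\leq C_0^{N+1}(|x-\ov{x}|+\Delta_l)$, and \eqref{eq:step} follows.

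\emph{Resampling.} Given the weights, $\mathbb{P}(I=\ov{I}=j)\leq G_n^j$ and $\mathbb{P}(I\neq\ov{I})=\frac12\sum_j|G_n^j-\ov{G}_n^j|$. Moreover
$$
\Big(\sum_kW_n^k\Big)(G_n^j-\ov{G}_n^j)=(W_n^j-\ov{W}_n^j)-\ov{G}_n^j\sum_k(W_n^k-\ov{W}_n^k).
$$
Taking absolute values and summing over $j$ gives $\mathbb{P}(I\neq\ov{I})\leq\sum_j|W_n^j-\ov{W}_n^j|\big/\sum_kW_n^k$. By (A2), $\sum_kW_n^k\geq S/C$ and $G_n^j\leq C/S$. As $\rho\leq1$, we obtain
$$
d_n\leq\frac{C}{S}\sum_{j=1}^S\E\left[\rho(X_n^j,\ov{X}_n^j)+|W_n^j-\ov{W}_n^j|\right]\leq C(d_{n-1}+\Delta_l).
$$
The last step is \eqref{eq:step}, with $\psi=g_n$ and $\kappa=1$, applied conditionally on $(A_{n-1}^j,\ov{A}_{n-1}^j)$.

By induction $d_n\leq C\Delta_l$ for each $n$. Finally, \eqref{eq:step} with $\kappa=2$ bounds the expectation in the statement by $C(d_{n-1}+\Delta_l)\leq C\Delta_l$.
\end{proof}

\subsection{Bias Bounds}\label{app:bias}

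The inductions below require test functions that depend on the level. Call a sequence $\phi=(\phi^l)_{l\in\mathbb{N}}$ in $\mathcal{B}_b(\X)$ \emph{regular} if there are $\phi^\infty\in\BL$ and $C<+\infty$ such that
$$
\sup_{x\in\X}|\phi^l(x)-\phi^\infty(x)|\leq C\Delta_l,\qquad l\in\mathbb{N}.
$$
Such a sequence is uniformly bounded. A function in $\BL$ is regarded as a constant regular sequence. We write $K_n\phi=(K_n^l\phi^l)_{l\in\mathbb{N}}$.

\begin{lem}\label{lem:bias}
Assume (A2-3, A5) and let $\phi$ be regular. For $n\in\{1,\dots,T\}$, the sequence $K_n\phi$ is regular with limit $K_n^\infty\phi^\infty$. For $n\in\{0,\dots,T\}$ there is a $C<+\infty$ such that, for all $l\in\mathbb{N}$:
$$
|\pi_n^l(\phi^l)-\pi_n(\phi^\infty)|\leq C\Delta_l.
$$
\end{lem}

\begin{proof}
Put $\psi=g_n\phi^\infty\in\BL$. By (A2) and (A5), the function
$$
K_n^l\phi^l-K_n^\infty\phi^\infty=K_n^l(\phi^l-\phi^\infty)+(M_n^l-M_n^\infty)\psi
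$$
is bounded by $C\Delta_l$ in absolute value. By Lemma \ref{lem:com} and (A3),
$$
|M_n^l\psi(x)-M_n^{l-1}\psi(\ov{x})|\leq C(|x-\ov{x}|+\Delta_l).
$$
Letting $l\to\infty$ and using (A5) shows that $K_n^\infty\phi^\infty=M_n^\infty\psi$ belongs to $\BL$. So $K_n\phi$ is regular.

The second claim is immediate for $n=0$. Suppose it holds at time $n-1$ for all regular sequences, and apply it to $K_n\phi$ and $K_n1$. Then the numerator and denominator of \eqref{eq:filter}, with $\varphi=\phi^l$, are within $C\Delta_l$ of their values at $l=\infty$. The denominators are at least $\inf g_n>0$, so the claim holds at time $n$.
\end{proof}

\subsection{Convergence Proofs}\label{app:conv}

Let $(\xi,\ov{\xi})$ be a pair of random variables defined from Algorithm \ref{alg:cpf} for each $l\geq2$ and $S\in\mathbb{N}$. Call the pair \emph{controlled} if, for some $C$ independent of $(l,S)$,
$$
\textrm{(i)}\ \ \|\xi\|+\|\ov{\xi}\|\leq\frac{C}{\sqrt S},\qquad
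\textrm{(ii)}\ \ \|\xi-\ov{\xi}\|\leq\frac{C\sqrt{\Delta_l}}{\sqrt S},\qquad
\textrm{(iii)}\ \ |\E[\xi-\ov{\xi}]|\leq\frac{C\sqrt{\Delta_l}}{S}.
$$
The sum of two controlled pairs is controlled.

\begin{lem}\label{lem:conv}
Assume (A1-3, A5). For each $n\in\{0,\dots,T\}$ and each regular $\phi$, the errors
$$
e_n(\phi)=\pi_n^{S,l}(\phi^l)-\pi_n^l(\phi^l),\qquad
\ov{e}_n(\phi)=\ov{\pi}_n^{S,l-1}(\phi^{l-1})-\pi_n^{l-1}(\phi^{l-1})
$$
form a controlled pair. The bound $\|e_n(\phi)\|\leq C/\sqrt S$ also holds for $l=1$.
\end{lem}

\begin{proof}
Both errors vanish for $n=0$. Suppose the result holds at time $n-1$ for all regular sequences.

\emph{Sampling.} For a regular $\phi$, put $H^i=W_n^i\phi^l(X_n^i)$ and $\ov{H}^i=\ov{W}_n^i\phi^{l-1}(\ov{X}_n^i)$. We first show that
$$
\xi(\phi)=\frac1S\sum_{i=1}^SH^i-\pi_{n-1}^l(K_n^l\phi^l),\qquad
\ov{\xi}(\phi)=\frac1S\sum_{i=1}^S\ov{H}^i-\pi_{n-1}^{l-1}(K_n^{l-1}\phi^{l-1})
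$$
form a controlled pair. Let $\mathscr{F}$ be the $\sigma$-field generated by the algorithm just before the resampling at time $n-1$, trivial if $n=1$. Given $\mathscr{F}$, the pairs $(H^i,\ov{H}^i)$ are i.i.d., and $A_{n-1}^i$ and $\ov{A}_{n-1}^i$ have laws $\pi_{n-1}^{S,l}$ and $\ov{\pi}_{n-1}^{S,l-1}$. Using Lemma \ref{lem:com} for the coarse level,
$$
\E[H^i\mid\mathscr{F}]=\pi_{n-1}^{S,l}(K_n^l\phi^l),\qquad
\E[\ov{H}^i\mid\mathscr{F}]=\ov{\pi}_{n-1}^{S,l-1}(K_n^{l-1}\phi^{l-1}).
$$
Therefore
$$
\big(\xi(\phi),\ov{\xi}(\phi)\big)=\big(e_{n-1}(K_n\phi),\ov{e}_{n-1}(K_n\phi)\big)+(\eta,\ov{\eta}),
$$
where $(\eta,\ov{\eta})$ is the average of the $(H^i,\ov{H}^i)$ minus its conditional mean. The first pair on the right is controlled, by Lemma \ref{lem:bias} and the induction hypothesis. The second has mean zero, so it satisfies (iii). By conditional independence,
$$
\|\eta\|\leq\frac{\|H^1\|}{\sqrt S},\qquad
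\|\ov{\eta}\|\leq\frac{\|\ov{H}^1\|}{\sqrt S},\qquad
\|\eta-\ov{\eta}\|\leq\frac{\|H^1-\ov{H}^1\|}{\sqrt S}.
$$
This gives (i), because $\|R_n^1\|\leq C$ by Lemma \ref{lem:com}. It also gives (ii), by Lemma \ref{lem:rate} with $\psi=g_n\phi^\infty$ and the inequality
$$
|H^1-\ov{H}^1|\leq|\psi(X_n^1)-R_n^1\psi(\ov{X}_n^1)|+C\Delta_l(1+R_n^1).
$$

\emph{Normalization.} Fix a regular $\phi$ and write $e=e_n(\phi)$, $\ov{e}=\ov{e}_n(\phi)$. Each is a difference of two averages of a bounded function, so $|e|,|\ov{e}|\leq C$. For $l\in\mathbb{N}$ set
$$
Z^l=\pi_{n-1}^l(K_n^l1),\qquad a^l=\frac{\phi^l-\pi_n^l(\phi^l)}{Z^l},\qquad b^l=\frac1{Z^l}.
$$
We have $\inf g_n\leq Z^l\leq\sup g_n$. By Lemma \ref{lem:bias}, the numbers $Z^l$ and $\pi_n^l(\phi^l)$ are within $C\Delta_l$ of their limits. So $a$ and $b$ are regular, and the sampling step applies to both.

By \eqref{eq:filter}, $\pi_{n-1}^l(K_n^la^l)=0$ and $\pi_{n-1}^l(K_n^lb^l)=1$ for every $l$. It follows that
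$$
1+\xi(b)=\frac{\sum_iW_n^i}{SZ^l}\geq\frac{\inf g_n}{\sup g_n}>0,\qquad \xi(a)=\{1+\xi(b)\}\,e,
$$
and likewise $\ov{\xi}(a)=\{1+\ov{\xi}(b)\}\,\ov{e}$. That is,
\begin{equation}\label{eq:ratio}
e=\xi(a)-\xi(b)\,e,\qquad \ov{e}=\ov{\xi}(a)-\ov{\xi}(b)\,\ov{e}.
\end{equation}
As $e$ and $\ov{e}$ are bounded, this proves (i) for $(e,\ov{e})$. Subtracting the two equations in \eqref{eq:ratio} gives
\begin{equation}\label{eq:key}
e-\ov{e}=\{\xi(a)-\ov{\xi}(a)\}-\{\xi(b)-\ov{\xi}(b)\}\,\ov{e}-\xi(b)\,(e-\ov{e}).
\end{equation}
For (ii), move the last term to the left. The lower bound on $1+\xi(b)$ and the boundedness of $\ov{e}$ yield
$$
\|e-\ov{e}\|\leq C\left(\|\xi(a)-\ov{\xi}(a)\|+\|\xi(b)-\ov{\xi}(b)\|\right)\leq\frac{C\sqrt{\Delta_l}}{\sqrt S}.
$$
For (iii), take expectations in \eqref{eq:key} and use Cauchy--Schwarz with the bounds just proved:
$$
|\E[e-\ov{e}]|\leq|\E[\xi(a)-\ov{\xi}(a)]|+\|\xi(b)-\ov{\xi}(b)\|\,\|\ov{e}\|+\|\xi(b)\|\,\|e-\ov{e}\|\leq\frac{C\sqrt{\Delta_l}}{S}.
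$$
This completes the induction.

The derivation of (i) at time $n$ used only (i) at time $n-1$ and Lemmata \ref{lem:com} and \ref{lem:bias}. It also treated $e$ and $\ov{e}$ separately, so the bound on $\|e\|$ holds by the same argument when $l=1$.
\end{proof}

\end{document}
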